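# All Submodels of Linear Regression: The Optimal Length of Post-Selection Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$ are observed, no linear model is assumed, and any of the $2^d$ submodels may be selected after looking at all the data. For fixed $d$, Gaussian approximation gives simultaneous confidence intervals for the population coefficients with length of order $K/\sqrt n$, where $K$ is the post-selection inference (PoSI) constant of the population. Is this length attainable when $d$ is comparable to $n$, or larger? Should the intervals be centered at least squares? Can their width adapt to the selected model without a search over all models?

For sub-Gaussian observations with well-conditioned second moments, we prove that the minimax length of honest simultaneous intervals is, up to constants,
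$$\min\Big\{1,\ \frac{K}{\sqrt n}\sqrt{\log\Big(e+\frac{d}{K\sqrt n}\Big)}+\frac{K\sqrt d}{n}\Big\}.$$
One procedure attains this rate for every $K$, with no sparsity assumption and no restriction on model size. A polynomial-time version has model-dependent widths and loses only logarithmic factors. For independent standard normal variables and $d=n/2$, our intervals have length of order $\sqrt{\log n/n}$, whereas valid intervals containing the least squares estimates cannot all shrink to zero.

## 1 Introduction

A regression is usually reported after its covariates have been chosen from the data. For $M\subseteq[d]:=\{1,\dots,d\}$, the target in the absence of a linear model is
$$\beta_M:=\arg\min_{\theta\in\mathbb R^{M}}\ \mathbb E(Y-X_M^\top\theta)^2 .$$
Following Berk et al. (2013), one protects against every selection rule by covering all the coefficients $\beta_{M,j}$, $j\in M$, simultaneously.

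Kuchibhotla, Brown, Buja and Cai (2019), henceforth KBBC, developed this approach for random covariates and growing $d$. Let $(G_{M,j})$ be the centered Gaussian process with unit variances and the correlations of the influence functions
$$\big((\mathbb EX_MX_M^\top)^{-1}X_M\big)_j\,(Y-X_M^\top\beta_M).$$
Let $K(P)$ be the $(1-\alpha)$-quantile of $\max_{j\in M\subseteq[d]}|G_{M,j}|$ under the law $P$ of $(X,Y)$. If ordinary least squares (OLS) behaved like this process, intervals of length about $K(P)/\sqrt n$ would suffice. The order of $K(P)$ ranges from $\sqrt{\log d}$ to $\sqrt d$.

The linearization error in KBBC is of order $|M|\log(ed/|M|)/n$, so their approximation is confined to small models. The same term appears in the bound of Bachoc, Blanchard and Neuvial (2018) for random design matrices. It reflects a real effect: even for pure noise, selection can move an OLS coefficient by about $d/(\pi n)$ (Proposition 5.1). The regions of Berk et al. (2013), KBBC, Bachoc, Preinerstorfer and Steinberger (2020) and Kuchibhotla et al. (2020) all contain the OLS estimate, so none of them can avoid it. Bias correction (Chang, Kuchibhotla and Rinaldo, 2023) allows larger dimensions for a single model. Sample splitting (Rinaldo, Wasserman and G'Sell, 2019) withholds part of the data from the analyst.

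We determine the best possible length over all procedures. It is of order
$$\psi(K):=\min\Big\{1,\ \frac{K}{\sqrt n}\sqrt{\log\Big(e+\frac{d}{K\sqrt n}\Big)}+\frac{K\sqrt d}{n}\Big\};\tag{1}$$
see Theorem 5.1. Apart from the truncation at one, there are three regimes.

| Number of covariates | Optimal length divided by $K/\sqrt n$ |
|---|---|
| $d\lesssim K\sqrt n$ | $1$ |
| $K\sqrt n\ll d\lesssim n$ | $\sqrt{\log(d/(K\sqrt n))}$ |
| $d\gtrsim n\log n$ | $\sqrt{d/n}$ |

Thus the Gaussian benchmark survives, up to an unavoidable logarithm, until $d$ is of order $n$. When $K\asymp\sqrt{\log d}$, all the intervals can shrink to zero exactly when $d\log d=o(n^2)$. This includes models with far more covariates than observations.

**Why can all submodels be covered at this price?** Two facts combine. First, the error of an approximate regression can be bounded by an expression that involves the model only through the supports of two vectors. Uniformity over $2^d$ models then becomes uniformity over the vectors used, and these can be regularized. Second, a small PoSI constant forces the regressions in every submodel to be approximately sparse, so that regularization costs little.

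**Organization of the paper.** Section 2 proves these two facts. Section 3 constructs the intervals, and Section 4 bounds their length. Section 5 gives the matching lower bound and comparisons with OLS and with fixed covariates. Section 6 discusses limitations. The longer proofs are in the appendices.

**Notation.** Put $p=d+1$, $Z=(Y,X^\top)^\top$ and $\Omega=\mathbb EZZ^\top$. Coordinates are numbered $0,\dots,d$, with basis vectors $e_0,\dots,e_d$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_\Omega^2=x^\top\Omega x$, and $|x|_{(i)}$ for the $i$-th largest absolute entry of $x$. For $S\subseteq\mathbb R^p$ and a standard Gaussian vector $g$, the radius and Gaussian width are
$$\operatorname{rad}(S)=\sup_{x\in S}\|x\|,\qquad\gamma(S)=\mathbb E\sup_{x\in S}|g^\top x| .$$
The Sudakov–Fernique inequality says that the expected maximum of a centered Gaussian process is monotone in the variances of its increments. It implies $\gamma(BS)\le\|B\|\gamma(S)$ for any matrix $B$.

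Throughout, $\kappa\ge16$ and $\alpha\in(0,1/10]$ are fixed, $d\ge2$, $\log(ep)\le n$, and $n$ is a multiple of three. All constants, including those in $\lesssim$ and $\asymp$, depend only on $\kappa$ and $\alpha$.

## 2 Main Deterministic Inequality

The only assumption in this section is
$$\kappa^{-1}I\preceq\Omega\preceq\kappa I.\tag{A1}$$
Let $A\subseteq[d]$ and $a\in\{0,\dots,d\}\setminus A$. Call a pair $(w,s)$ of vectors in $\mathbb R^p$ *admissible for $(a,A)$* if
$$w_a=1,\qquad w_i=0\ \text{ for } i\notin A\cup\{a\},\qquad s_i=0\ \text{ for } i\in A.$$
There is exactly one vector $r=r^{a,A}$ for which $(r,\Omega r)$ is admissible. The variable $r^\top Z$ is the population residual of $Z_a$ regressed on $X_A$. Since $\|r\|\ge1$ and $r^\top\Omega r\le\Omega_{aa}$,
$$\kappa^{-1}\le r^\top\Omega r\le\kappa,\qquad\|r\|\le\kappa,\qquad\|\Omega r\|\le\kappa .$$
For $j\in M$, put $A=M\setminus\{j\}$, $u=r^{j,A}$ and $v=r^{0,A}$. The Frisch–Waugh formula gives
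$$\beta_{M,j}=\frac{u^\top\Omega v}{u^\top\Omega u}\in[-\kappa,\kappa].$$

Let $\hat\Omega_1,\hat\Omega_2$ be any symmetric matrices, and define
$$Q(x,y):=(\hat\Omega_1x-y)^\top(\hat\Omega_2x-y),$$
$$\mathcal D(S):=\sup_{x,y\in S}\max\Big\{|x^\top(\hat\Omega_1-\Omega)y|,\ \big|Q(x,y)-\|\Omega x-y\|^2\big|\Big\}.$$

**Theorem 2.1 (Deterministic inequality).** *Let $j\in M$ and $A=M\setminus\{j\}$. Let $(w,s)$ be admissible for $(j,A)$ and $(w',s')$ admissible for $(0,A)$. Suppose all four vectors lie in $S$, and let $\varepsilon\ge\mathcal D(S)$. Set*
$$\tilde\beta:=\frac{w^\top\hat\Omega_1w'}{\max\{w^\top\hat\Omega_1w,\ \kappa^{-1}\}},\qquad H:=2\kappa^3\{Q(w,s)+Q(w',s')+3\varepsilon\}.\tag{2}$$
*Then*
$$|\tilde\beta-\beta_{M,j}|\ \le\ H\ \le\ 2\kappa^3\big\{\|\Omega w-s\|^2+\|\Omega w'-s'\|^2+5\varepsilon\big\}.\tag{3}$$

*Proof.* The vector $w-u$ is supported in $A$, and $s-\Omega u$ vanishes on $A$. They are therefore orthogonal, and
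$$\|\Omega w-s\|_{\Omega^{-1}}^2=\|w-u\|_\Omega^2+\|s-\Omega u\|_{\Omega^{-1}}^2.\tag{4}$$
The same identity holds for $(w',s',v)$. With $E=\|\Omega w-s\|^2+\|\Omega w'-s'\|^2$, we obtain $\|w-u\|_\Omega^2+\|w'-v\|_\Omega^2\le\kappa E$. Because $\Omega u$ and $\Omega v$ vanish on $A$,
$$w^\top\Omega w'-u^\top\Omega v=(w-u)^\top\Omega(w'-v),\qquad w^\top\Omega w-u^\top\Omega u=\|w-u\|_\Omega^2 .$$
Hence the numerator and denominator of $\tilde\beta$ are within $\varepsilon+\kappa E$ of $u^\top\Omega v$ and $u^\top\Omega u$, respectively. Truncating the denominator only helps, since $u^\top\Omega u\ge\kappa^{-1}$. Using $|\beta_{M,j}|\le\kappa$,
$$|\tilde\beta-\beta_{M,j}|\le\kappa(1+\kappa)(\varepsilon+\kappa E)\le2\kappa^3(\varepsilon+E).$$
Both inequalities now follow from $|Q(w,s)+Q(w',s')-E|\le2\varepsilon$. ∎

Separating a deterministic inequality from its stochastic control is the strategy of KBBC. Identity (4) is a finite-dimensional form of the hypercircle identity of Prager and Synge (1947). The center $\tilde\beta$ is a partialling-out estimator, as in Belloni, Chernozhukov and Hansen (2014) and Chernozhukov et al. (2018). Estimating the error of a preliminary fit is a familiar route to honest confidence sets (Li, 1989; Robins and van der Vaart, 2006; Nickl and van de Geer, 2013). Liu, Mukherjee and Robins (2020) estimate the second-order bias of a single functional. The additional feature here is uniformity over submodels.

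**The role of the second vector.** The obvious way to check $w$ is to estimate $\sum_{i\in A}(\Omega w)_i^2$ by $\sum_{i\in A}(\hat\Omega_1w)_i(\hat\Omega_2w)_i$. An analyst who selects the negative summands can shift this estimate by an amount of order $d/n$. The statistic $Q(w,s)$ sums over all coordinates, with $s$ accounting for the omitted covariates. As a result, $\mathcal D(S)$ does not depend on the model.

### 2.1 A small width forces sparsity

Let $\mathcal T$ be the set of all the vectors $r^{a,A}$, and put $W:=\gamma(\mathcal T)$. Since $\mathcal T$ contains $e_0,\dots,e_d$, we have $\sqrt{\log(ep)}\lesssim W\lesssim\sqrt p$. Proposition 4.1 will show that $W\asymp K(P)$.

**Theorem 2.2.** *Under (A1), every $r\in\mathcal T$ satisfies $|r|_{(i)}+|\Omega r|_{(i)}\lesssim W/i$ for $1\le i\le p$.*

*Proof.* Let $r=r^{a,A}$ and $J=[d]\setminus\{a\}$. For $F\subseteq J$, let $r^F=r^{a,A\triangle F}$, where $\triangle$ denotes symmetric difference. For $i\in J$ define
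$$(\rho_i,\ o_i^F):=\begin{cases}\big(r_i,\ (\Omega r^F)_i\big),&i\in A,\\ \big((\Omega r)_i,\ r^F_i\big),&i\notin A.\end{cases}$$
By admissibility, $o^F$ is supported in $F$. Put $h=r^F-r$. For $i\in F$, the numbers $h_i$ and $(\Omega h)_i$ are $-\rho_i$ and $o_i^F$ in some order. For every other coordinate, one of them is zero. Thus
$$\sum_{i\in F}\rho_i^2\le\|h\|^2+\|\Omega h\|^2\le2\kappa\,h^\top\Omega h=-2\kappa\sum_{i\in F}\rho_io_i^F .$$
Fix $t>0$ and let $J_t=\{i\in J:t<|\rho_i|\le2t\}$. For $F\subseteq J_t$, the last display gives $\|o^F\|_1\ge t|F|/(4\kappa)$.

The increments of the Gaussian process $F\mapsto\sum_ig_i|o_i^F|$ have standard deviation at most $(1+\kappa)\|r^F-r^{F'}\|$. By Sudakov–Fernique, its expected maximum is at most $(1+\kappa)W$. Evaluate the process at $F=\{i\in J_t:g_i>0\}$. Given this set, each $g_i$ with $i\in F$ has mean $\sqrt{2/\pi}$. Therefore
$$(1+\kappa)W\ge\sqrt{2/\pi}\ \mathbb E\|o^F\|_1\ge\sqrt{2/\pi}\ \frac{t|J_t|}{8\kappa}.$$
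Summing over $t,2t,4t,\dots$ shows that $\#\{i\in J:|\rho_i|>t\}\lesssim W/t$. On $J$, each entry of $r$ or $\Omega r$ is either zero or $\rho_i$. At most two coordinates lie outside $J$, and their entries are bounded by $\kappa\lesssim W$. ∎

Choosing a model according to the signs of the noise is close to the way Berk et al. (2013, Section 6.2) show that one particular design has a large PoSI constant. Theorem 2.2 applies this idea to an arbitrary well-conditioned population.

## 3 Statistical Inference under Variable Selection

Let $\mathcal P$ be the class of laws satisfying (A1) and
$$\mathbb E\exp\Big(\frac{(x^\top Z)^2}{\kappa\|x\|_\Omega^2}\Big)\le2\quad\text{for all }x\ne0.\tag{A2}$$
Nonlinearity, heteroscedasticity and an intercept are all allowed. From now on the observations are independent with common law $P\in\mathcal P$. A family of intervals $(I_{M,j})$ is *honest* if
$$\inf_{P\in\mathcal P}\ \mathbb P\big(\beta_{M,j}\in I_{M,j}\text{ for all }j\in M\subseteq[d]\big)\ge1-\alpha .$$

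Divide the sample into three equal parts, with empirical second moment matrices $\hat\Omega_0,\hat\Omega_1,\hat\Omega_2$. This division is internal to the intervals, and the analyst may select a model using all three parts. Put
$$\varepsilon(\Gamma):=C_1\Gamma\Big(\frac1{\sqrt n}+\frac{\sqrt p}{n}\Big)\ \text{ if }\Gamma\le\sqrt n,\qquad\varepsilon(\Gamma):=\infty\ \text{ otherwise}.$$

**Proposition 3.1.** *Let $S_1,\dots,S_{2p}$ be sets of radius at most $\kappa$, and let $\Gamma_l\ge\gamma(S_l)+\sqrt{\log(ep)}$. Suppose these sets and numbers depend only on the first part of the sample. If $C_1$ is large enough, then, conditionally on that part, $\mathcal D(S_l)\le\varepsilon(\Gamma_l)$ for all $l$ with probability at least $1-\alpha/2$.*

The proof is in Appendix A. It remains to choose the admissible vectors. For $1\le k\le p$, define
$$\ell_k=\log(ep/k),\qquad\delta_k=C_2\sqrt{k\ell_k/n},\qquad B_k=\{x:\|x\|\le\kappa,\ \|x\|_1\le\kappa\sqrt k\},$$
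and let $\mathcal K=\{k\le p:k\ell_k\le n\}$. We use the standard bound $\gamma(B_k)\lesssim\sqrt{k\ell_k}$ (Vershynin, 2018, Section 10.3). The constant $C_2$, and the constant $C_3$ below, are fixed in Lemma 4.1.

**Preliminary fits.** For $k\in\mathcal K$ and each $(a,A)$, solve the Lasso problems
$$w_k\in\arg\min_{w\in B_k}\Big\{w^\top\hat\Omega_0w+\frac{3\delta_k}{\sqrt k}\|w\|_1\Big\},\qquad s_k\in\arg\min_{s\in B_k}\Big\{\|s-\hat\Omega_0w_k\|^2+\frac{3\delta_k}{\sqrt k}\|s\|_1\Big\},\tag{5}$$
subject to admissibility for $(a,A)$.

**The intervals.** Fix $j\in M$ and $A=M\setminus\{j\}$. Each $k\in\mathcal K$ supplies two candidates of the form $[\tilde\beta-H,\tilde\beta+H]\cap[-\kappa,\kappa]$, with $\tilde\beta$ and $H$ as in (2).

1. *The direct candidate.* Use the fits (5) for $(j,A)$ and $(0,A)$. Let $l$ be the smallest index for which $B_l$ contains all four vectors. Take $\varepsilon=\varepsilon(C\sqrt{l\ell_l})$, with $C$ large enough that $C\sqrt{l\ell_l}\ge\gamma(B_l)+\sqrt{\log(ep)}$ for every $l$.

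2. *The adjusted candidate.* Consider all ways of assigning to every $(a,A)$ an admissible pair $(\bar w,\bar s)$ of vectors of norm at most $\kappa$ with
$$\|\bar w-w_k\|+\|\bar s-s_k\|\le C_3\delta_k.\tag{6}$$
Choose an assignment for which the set $\bar S_k$ of all its vectors has the smallest Gaussian width. This is a convex problem on a nonempty compact set, and ties can be broken by minimum Euclidean norm. Use the resulting pairs for $(j,A)$ and $(0,A)$, with $\varepsilon=\varepsilon(\gamma(\bar S_k)+\sqrt{\log(ep)})$.

Let $I^{\rm dir}_{M,j}$ be the shortest direct candidate, and let $I^*_{M,j}$ be the shortest of all the candidates.

**Corollary 3.1 (Validity).** *With probability at least $1-\alpha/2$, every candidate for every $(M,j)$ contains $\beta_{M,j}$. In particular, both families are honest.*

*Proof.* Apply Proposition 3.1 to the sets $B_l$ and $\bar S_k$, and then apply Theorem 2.1. ∎

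Coverage does not depend on the Lasso fits being accurate. A poor fit increases $Q$ and so lengthens the interval. Computing $I^{\rm dir}_{M,j}$ takes at most $4p$ convex programs in $p$ variables and involves no other submodel. The adjusted candidates involve all submodels, as does the max-$t$ statistic of KBBC.

## 4 Rates under Independence

To compare $W$ with $K(P)$, we exclude degenerate influence functions by assuming
$$\operatorname{Var}(Z^\top BZ)\ge\kappa^{-2}\sum_{i\ne l}B_{il}^2\quad\text{for all symmetric }B.\tag{A3}$$
A centered Gaussian law satisfying (A1) satisfies (A2). It also satisfies (A3), because the variance equals $2\operatorname{tr}(B\Omega B\Omega)$. Assumption (A3) is used only in the following proposition, proved in Appendix B.

**Proposition 4.1.** *Under (A1)–(A3), $K(P)\asymp W$.*

For an individual coefficient, with $u$ and $v$ as in Section 2, define
$$R_{M,j}:=\|u\|_1+\|\Omega u\|_1+\|v\|_1+\|\Omega v\|_1 .$$
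The vectors $u$ and $v$ record how $X_j$ and $Y$ depend on the included controls. The vectors $\Omega u$ and $\Omega v$ record how their residuals relate to the omitted variables.

**Theorem 4.1 (Length).** *For every $P\in\mathcal P$, with probability at least $1-\alpha$, simultaneously for all $j\in M\subseteq[d]$,*
$$|I^*_{M,j}|\lesssim\psi(W),\tag{7}$$
$$|I^*_{M,j}|\le|I^{\rm dir}_{M,j}|\lesssim R_{M,j}\sqrt{\frac{\log(ep)}n}\Big(1+\sqrt{\frac dn}\Big).\tag{8}$$
*If (A3) also holds, then on the same event $|I^*_{M,j}|\lesssim\psi(K(P))$ and $|I^{\rm dir}_{M,j}|\lesssim\psi(K(P))\log^{3/2}(ep)$.*

The proof needs one lemma on the fits (5), proved in Appendix C. For $m\ge1$, let $k(m)$ be the smallest $k\le p$ with $\sqrt k\,\delta_k\ge m$. If there is none, let $k(m)=p$.

**Lemma 4.1.** *For suitable constants $C_2$ and $C_3$, the following statements hold.*

*(i) For all $m\ge1$, $\ \delta_{k(m)}^2\lesssim m\sqrt{\log(e+d/(m\sqrt n))/n}$.*

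*(ii) With probability at least $1-\alpha/2$, simultaneously for all $r=r^{a,A}$ and $m\ge1$: if $k=k(m)\in\mathcal K$ and $\max\{|r|_{(i)},|\Omega r|_{(i)}\}\le m/i$ for all $i$, then*
$$\|w_k-r\|+\|s_k-\Omega r\|\le C_3\delta_k,\qquad\|w_k\|_1+\|s_k\|_1\lesssim\|r\|_1+\|\Omega r\|_1+m .$$

*Proof of Theorem 4.1.* Work on the events of Proposition 3.1 and Lemma 4.1. The function $\psi$ is nondecreasing, and $\psi(Cm)\le C\psi(m)$ for $C\ge1$. Every interval has length at most $2\kappa$. Hence each bound needs proof only when its right side is below a small constant. In that case the index $k$ chosen below belongs to $\mathcal K$ by Lemma 4.1(i), and the value of $\varepsilon$ is finite.

For (7), Theorem 2.2 lets us use a single $m\asymp W$ for all $(a,A)$. Put $k=k(m)$. By Lemma 4.1(ii), the population pairs $(r,\Omega r)$ satisfy (6). Minimality of the width then gives
$$\gamma(\bar S_k)\le\gamma(\mathcal T\cup\Omega\mathcal T)\le(1+\kappa)W .$$
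Every adjusted pair is within $2C_3\delta_k$ of its population pair, so $\|\Omega\bar w-\bar s\|\lesssim\delta_k$. By (3) and Lemma 4.1(i), the adjusted candidate has
$$H\lesssim\delta_k^2+W\Big(\frac1{\sqrt n}+\frac{\sqrt p}n\Big)\lesssim\psi(W).$$

For (8), take $m=R_{M,j}$ and $k=k(m)$. The hypothesis of Lemma 4.1(ii) holds for $u$ and $v$, since $|x|_{(i)}\le\|x\|_1/i$. The four fitted vectors then lie in $B_l$ for some $l\lesssim R_{M,j}^2$. By (3), the direct candidate has
$$H\lesssim\delta_k^2+R_{M,j}\sqrt{\log(ep)}\Big(\frac1{\sqrt n}+\frac{\sqrt p}n\Big),$$
and Lemma 4.1(i) gives (8).

Finally, summing Theorem 2.2 over $i$ gives $R_{M,j}\lesssim W\log(ep)$. The last assertion follows from this and Proposition 4.1. ∎

**Widths that depend on the model.** KBBC (Section 4.3) point out that a common critical value lets one collinear covariate widen the intervals of models that omit it. They ask how model-dependent critical values should be chosen. For $d\lesssim n$, bound (8) corresponds to a critical value of order $R_{M,j}\sqrt{\log d}$. Two examples show its effect.

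- Suppose every row of $\Omega-I$ has $\ell_1$ norm at most $1/2$. A Neumann series gives $\|r\|_1\le2$ and $\|\Omega r\|_1\le3$, so $R_{M,j}\le10$. All $2^d$ models are then covered with length of order $\sqrt{\log d/n}$. This is the order of the Bonferroni length for the $d$ one-variable regressions alone.
- Let $X_1,\dots,X_{d-1},U_0,U_1$ be independent standard normals, and put $Y=X_1+U_0$ and $X_d=\{2(d-1)\}^{-1/2}\sum_{i<d}X_i+U_1/\sqrt2$. This is a random version of the worst-case design in KBBC, and $K(P)\asymp\sqrt d$ by Theorem 2.2 and Proposition 4.1. Yet if $d\notin M$, then $u=e_j$ and $v\in\{e_0,e_0-e_1\}$, so $R_{M,j}\lesssim1$. These models keep length of order $\sqrt{\log d/n}$.

## 5 Optimality

Let $\mathcal P_K$ consist of the laws in $\mathcal P$ that satisfy (A3) and $K(P)\le K$. Define the minimax length
$$\mathcal L(K):=\inf\Big\{L:\ \text{some honest family satisfies }\inf_{P\in\mathcal P_K}\mathbb P\big(\max_{M,j}|I_{M,j}|\le L\big)\ge1-\alpha\Big\}.$$
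Coverage is required on all of $\mathcal P$, because the analyst does not know $K(P)$. There is no restriction on the centers of the intervals or on the cost of computing them.

**Theorem 5.1 (Minimax length).** *There is a constant $C_0$ such that, whenever $C_0\sqrt{\log(ep)}\le K\le\sqrt d$,*
$$\mathcal L(K)\asymp\min\Big\{1,\ \frac{K}{\sqrt n}\sqrt{\log\Big(e+\frac{d}{K\sqrt n}\Big)}+\frac{K\sqrt d}{n}\Big\}.$$
*The family $I^*$ attains this order for all such $K$ simultaneously. The lower bound holds even if only Gaussian laws are considered.*

Up to constants, this range contains every possible value of $K(P)$. The upper bound is Corollary 3.1 together with Theorem 4.1. The lower bound is proved in Appendix D.

The first term reflects the difficulty of locating weak confounders. Its logarithm is the one in the minimax squared error over an $\ell_1$ ball (Donoho and Johnstone, 1994). The second term comes from undetectable correlations among the covariates. It is $K$ times the floor $\sqrt d/n$ for the squared radius of an honest confidence ball (Li, 1989; Baraud, 2004). For one prespecified coefficient under assumed sparsity, related limits were found by Cai and Guo (2017) and Bradic et al. (2019).

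**Least squares and fixed covariates.** Write $\mathbf X$ and $\mathbf Y$ for the design matrix and response vector. When the covariates are treated as fixed, the target becomes
$$\beta_M(\mathbf X):=(\mathbf X_M^\top\mathbf X_M)^{-1}\mathbf X_M^\top\mathbb E[\mathbf Y\mid\mathbf X].$$
KBBC observe that OLS has no linearization error for this target, which suggests that it is the easier one. For inference over all submodels, the comparison can be reversed.

**Proposition 5.1.** *Let $P_0=N(0,I_p)$, and let $d\to\infty$ with $d\le n/2$.*

*(i) There is a data-dependent model $\hat M\ni1$ whose OLS coefficient satisfies, under $P_0$,*
$$\hat\beta_{\hat M,1}=-(1+o_p(1))\frac d{\pi n}+O_p(n^{-1/2}).$$

*(ii) Suppose a family of intervals covers all the $\beta_{M,j}(\mathbf X)$ with probability at least $1-\alpha$ under every Gaussian law in $\mathcal P$. Then its maximum length is at least $d^{3/4}/(6n)$ with $P_0$-probability at least $0.3-o(1)$.*

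The proof is in Appendix E. Part (i) is a version of the screening effect of Freedman (1983). Under $P_0$ all targets are zero, and for $d=n/2$ we obtain the following comparison.

| Simultaneous intervals | Order of the maximum length at $P_0$ |
|---|---|
| Valid and containing the OLS estimates | at least $1$ |
| Valid for $\beta_M(\mathbf X)$, with any centers | at least $n^{-1/4}$ |
| $I^{\rm dir}$, valid for $\beta_M$ | at most $\sqrt{\log n/n}$ |

## 6 Summary and Final Word

The Gaussian process of KBBC continues to govern the length of post-selection intervals well beyond the range in which it approximates OLS. Together with $n$ and $d$, its quantile $K(P)$ determines the minimax length (1). Attaining that length in general requires replacing OLS by a regularized estimator and estimating the error of the regularization from the data.

The results have several limitations. They determine orders of magnitude, and the constants in the construction depend on $\kappa$ and have not been calibrated for practical use. The rates are proved for well-conditioned $\Omega$, and we do not know the optimal length under strong collinearity. Theorem 2.1 holds for arbitrary data, but we have bounded $\mathcal D(S)$ only for independent, identically distributed, sub-Gaussian observations. Finally, we do not know whether a polynomial-time method can avoid the extra logarithmic factors in the bound for $I^{\rm dir}$.

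## References

Bachoc, F., Blanchard, G. and Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. *Electron. J. Stat.* 12.

Bachoc, F., Preinerstorfer, D. and Steinberger, L. (2020). Uniformly valid confidence intervals post-model-selection. *Ann. Statist.* 48.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* 32.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* 81.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* 41.

Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

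Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Chang, W., Kuchibhotla, A. K. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Donoho, D. and Johnstone, I. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99.

Freedman, D. (1983). A note on screening regression equations. *Amer. Statist.* 37.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Kuchibhotla, A. K., Brown, L. D., Buja, A. and Cai, J. (2019). All of linear regression. arXiv:1910.06386.

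Kuchibhotla, A. K., Brown, L. D., Buja, A., Cai, J., George, E. I. and Zhao, L. (2020). Valid post-selection inference in model-free linear regression. *Ann. Statist.* 48.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer.

Liu, L., Mukherjee, R. and Robins, J. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statist. Sci.* 35.

Muirhead, R. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. *Ann. Statist.* 41.

Prager, W. and Synge, J. L. (1947). Approximations in elasticity based on the concept of function space. *Quart. Appl. Math.* 5.

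Rinaldo, A., Wasserman, L. and G'Sell, M. (2019). Bootstrapping and sample splitting for high-dimensional, assumption-lean inference. *Ann. Statist.* 47.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## A Proof of Proposition 3.1

We use two published results, in which $T\subset\mathbb R^p$ is bounded and $C$ is an absolute constant.

**(F1) Matrix deviation** (Liaw et al., 2017; Vershynin, 2018, Section 9.1). Let $\mathbf A$ have $N$ independent rows $A_i$ with $\mathbb EA_iA_i^\top=I$ and $\|x^\top A_i\|_{\psi_2}\le L\|x\|$ for all $x$. For $t\ge0$, with probability at least $1-2e^{-t^2}$,
$$\sup_{x\in T}\big|\|\mathbf Ax\|-\sqrt N\|x\|\big|\le CL^2\{\gamma(T)+t\operatorname{rad}(T)\}.$$

**(F2) Talagrand's comparison inequality** (Vershynin, 2018, Section 8.6). If $\|x^\top\xi\|_{\psi_2}\le L\|x\|$ for all $x$, then for $q\ge1$,
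$$\big\|\sup_{x\in T}|x^\top\xi|\big\|_{L^q}\le CL\{\gamma(T)+\sqrt q\operatorname{rad}(T)\}.$$

Put $\Delta_i=\hat\Omega_i-\Omega$. Let $T,T'$ be fixed sets of radius $\lesssim1$. Apply (F1) to the rows $\Omega^{-1/2}Z$ and the set $\Omega^{1/2}\{(T+T')\cup(T-T')\}$. Squaring and polarization give, with probability at least $1-2e^{-t^2}$,
$$\sup_{x\in T,\,y\in T'}|x^\top\Delta_iy|\lesssim\frac G{\sqrt n}+\frac{G^2}n,\qquad G=\gamma(T)+\gamma(T')+t.\tag{9}$$

Condition on the first part of the sample. Fix $(S,\Gamma)=(S_l,\Gamma_l)$ with $\Gamma\le\sqrt n$, and take $t^2=\log(100p/\alpha)$, so that $t\lesssim\Gamma$. We have
$$Q(x,y)-\|\Omega x-y\|^2=(\Omega x-y)^\top\Delta_1x+(\hat\Omega_1x-y)^\top\Delta_2x.\tag{10}$$
Apply (9) with $T=S$ and $T'=S\cup(\Omega S-S)$. Both $|x^\top\Delta_1y|$ and the first term of (10) are then $\lesssim\Gamma/\sqrt n$, uniformly on $S$. In particular, $\operatorname{rad}(\hat\Omega_1^{1/2}S)\lesssim1$. Applying (9) to the unit ball gives $\|\hat\Omega_1\|\lesssim b^2$, where $b^2=1+p/n$.

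Next let $Z^{(1)},\dots,Z^{(N)}$, with $N=n/3$, be the observations forming $\hat\Omega_1$. Then
$$\gamma(\hat\Omega_1^{1/2}S)=\mathbb E_g\sup_{x\in S}\Big|x^\top N^{-1/2}\sum_{i=1}^Ng_iZ^{(i)}\Big| .$$
Given $|g_1|,\dots,|g_N|$, the summands are independent and symmetric. Their normalized sum therefore satisfies the hypothesis of (F2) with $L\lesssim\|g\|/\sqrt N$. Jensen's inequality over the signs of the $g_i$, and Minkowski's inequality over their absolute values, give
$$\big\|\gamma(\hat\Omega_1^{1/2}S)\big\|_{L^q}\lesssim\gamma(S)+\sqrt q .$$
By Markov's inequality with $q=t^2$, we have $\gamma(\hat\Omega_1^{1/2}S)\lesssim\Gamma$ with probability at least $1-e^{-t^2}$.

On these events, the set $T'=b^{-1}(\hat\Omega_1S-S)$ has radius $\lesssim1$ and width $\lesssim\Gamma$. It is independent of $\Delta_2$. A conditional application of (9) bounds the second term of (10) by a constant times $b\Gamma/\sqrt n$. Hence $\mathcal D(S)\le\varepsilon(\Gamma)$ for large $C_1$. Over all $2p$ sets, the failure probability is at most $14pe^{-t^2}\le\alpha/2$. ∎

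## B Proof of Proposition 4.1

For $j\in M$, put $u=r^{j,M\setminus\{j\}}$ and $z=r^{0,M}$. The influence function of $\beta_{M,j}$ is $(u^\top Z)(z^\top Z)/u^\top\Omega u$. Let $(F_{M,j})$ be the centered Gaussian process with the covariances of
$$(u^\top Z)(z^\top Z)=\tfrac12Z^\top BZ,\qquad B=uz^\top+zu^\top .$$
Since $u_0=0$ and $z_0=1$, row $0$ of $B$ is $u^\top$. In particular $B_{0j}=1$, so (A2) and (A3) give $\operatorname{Var}(F_{M,j})\asymp1$. Thus
$$E:=\mathbb E\max_{M,j}|F_{M,j}|\asymp\mathbb E\max_{M,j}|G_{M,j}| .$$
By Gaussian concentration, the last expectation differs from $K(P)$ by at most a constant. Both are bounded below by a positive constant, so $E\asymp K(P)$. In the comparisons below we also use that $\mathbb E\max|F|\le2\,\mathbb E\max F+\mathbb E|F_{t_0}|$ for any centered Gaussian process $F$ and any index $t_0$.

By (A2) and the Cauchy–Schwarz inequality, the increments of $F$ have standard deviation $\lesssim\|u-u'\|+\|z-z'\|$. Sudakov–Fernique gives $E\lesssim W$.

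Conversely, (A3) and row $0$ of $B$ show that these standard deviations are $\gtrsim\|u-u'\|$. Hence the set $\{r^{a,A}:a\ge1\}$ has width $\lesssim E$.

It remains to treat $a=0$. Fix $j=1$. Row $1$ of $B$, with its diagonal entry replaced by zero, is
$$b=z+z_1u-2z_1e_1 .$$
By (A3) and Sudakov–Fernique again, the set of these vectors $b$ has width $\lesssim E$. For $M\ni1$,
$$r^{0,M}=b-z_1u+2z_1e_1,\qquad r^{0,M\setminus\{1\}}=r^{0,M}-z_1u,$$
with $|z_1|\le\kappa$. These formulas cover every $r^{0,A}$, so $W\lesssim E$. ∎

## C Proof of Lemma 4.1

(i) Let $k=k(m)$. If $k=1$, then $\sqrt k\delta_k\le C_2\lesssim m$. If $k\ge2$, then $\sqrt k\delta_k\le2\sqrt{k-1}\,\delta_{k-1}<2m$. In both cases,
$$\sqrt k\,\delta_k\lesssim m,\qquad\delta_k^2\lesssim m\sqrt{\ell_k/n}.\tag{11}$$
If $k=p$, then $\ell_k=1$. Otherwise $C_2k\sqrt{\ell_k}\ge m\sqrt n$, which gives $\ell_k\le C+\frac12\log\ell_k+\log(p/(m\sqrt n))$. Thus $\ell_k\lesssim\log(e+d/(m\sqrt n))$, proving (i).

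(ii) Apply (9) with $T=T'=B_k$ and $t^2=\log(4p/\alpha)$. Note that $t^2\lesssim k\ell_k\le n$ for $k\in\mathcal K$. By homogeneity and a union bound, if $C_2$ is large, then with probability at least $1-\alpha/2$,
$$|x^\top\Delta_0y|\le\delta_k\big(\|x\|+\|x\|_1/\sqrt k\big)\quad\text{for all }x\in\mathbb R^p,\ y\in B_k,\ k\in\mathcal K.\tag{12}$$
The rest is the usual basic-inequality argument for the Lasso (Bickel, Ritov and Tsybakov, 2009).

Write $k=k(m)$ and $\delta=\delta_k$. Let $w^\circ$ retain coordinate $a$ of $r$ and its $k-1$ largest other coordinates in absolute value. Let $s^\circ$ retain the $k$ largest coordinates of $\Omega r$ in absolute value. This pair is admissible, and both vectors lie in $B_k$. Moreover,
$$\|w^\circ-r\|^2\le2\delta^2,\qquad\|s^\circ-\Omega r\|^2\le2\delta^2 .$$
Indeed, both errors vanish if $k=p$, and otherwise each is at most $\sum_{i\ge k}m^2/i^2\le2m^2/k\le2\delta^2$.

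Put $h=w_k-w^\circ$. Sparsity gives $\|w^\circ\|_1-\|w_k\|_1\le2\sqrt k\|h\|-\|h\|_1$. Every feasible $w$ satisfies $w^\top\Omega w=r^\top\Omega r+\|w-r\|_\Omega^2$. Comparing the objective in (5) at $w_k$ and $w^\circ$ yields
$$\|w_k-r\|_\Omega^2\le\|w^\circ-r\|_\Omega^2+|h^\top\Delta_0(w_k+w^\circ)|+6\delta\|h\|-3\delta\|h\|_1/\sqrt k .$$
By (12),
$$\|w_k-r\|_\Omega^2+\delta\|h\|_1/\sqrt k\le2\kappa\delta^2+8\delta\|h\| .$$
Since $\|h\|\le\|w_k-r\|+\sqrt2\delta$, it follows that $\|w_k-r\|\lesssim\delta$ and $\|h\|_1\lesssim\sqrt k\delta$.

Now put $h'=s_k-s^\circ$. In the same comparison for the second problem in (5), the noise term is $2h'^\top\Delta_0w_k$. Hence
$$\|s_k-\Omega w_k\|^2+\delta\|h'\|_1/\sqrt k\le\|s^\circ-\Omega w_k\|^2+8\delta\|h'\| .$$
We already know that $\|s^\circ-\Omega w_k\|\lesssim\delta$. Therefore $\|s_k-\Omega r\|\lesssim\delta$ and $\|h'\|_1\lesssim\sqrt k\delta$. The two Euclidean bounds determine $C_3$, and the $\ell_1$ bound follows from (11). ∎

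## D Proof of the Lower Bound in Theorem 5.1

Put $D=d-1$ and $V=(X_2,\dots,X_d)^\top$. Let $P_{\mu,\nu}$ be the law under which $V\sim N(0,I_D)$ and
$$X_1=\mu^\top V+U_1,\qquad Y=\nu^\top V+U_0,\tag{13}$$
where $U_0,U_1$ are independent standard normals, independent of $V$. If $\|\mu\|^2+\|\nu\|^2\le1/4$, the spectrum of $\Omega$ lies in $[1/4,9/4]$, and (A1)–(A3) hold.

For $i\ge2$ we have $(\Omega r)_i=r_i+\mu_ir_1+\nu_ir_0$. Thus each $r=r^{a,A}$ satisfies $|r_i|\le\kappa(|\mu_i|+|\nu_i|)$ for $i\notin\{0,1,a\}$. Proposition 4.1 gives
$$K(P_{\mu,\nu})\lesssim\sqrt{\log(ep)}+\|\mu\|_1+\|\nu\|_1 .$$
Set $K'=cK$ for a small constant $c$, and then take $C_0$ large. We may then assume that $1\le K'\le\sqrt D/10$ and $D\ge256$. We may also assume that $P_{\mu,\nu}\in\mathcal P_K$ whenever
$$\|\mu\|^2+\|\nu\|^2\le1/4,\qquad\|\mu\|_1+\|\nu\|_1\le3K'.\tag{14}$$

**The first term.** For an integer $1\le k\le D/256$, put $N_k=\lfloor D/k\rfloor$ and $t_k=\frac1{20}\sqrt{(\log N_k)/n}$. Choose the largest such $k$ with
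$$kt_k\le K',\qquad kt_k^2\le1/400 .$$
The value $k=1$ qualifies, because $\log D\le n$. Write $N=N_k$ and $t=t_k$.

Take $k$ disjoint blocks of size $N$ in $\{2,\dots,d\}$, and consider the sets $\theta$ containing one index from each block. At most $2^kN^{k/2}$ of them share more than $k/2$ indices with a given one. Greedy selection yields a family $\Theta$ with pairwise intersections of size at most $k/2$ and
$$\log|\Theta|\ge k\log(\sqrt N/2)\ge\tfrac38k\log N\ge\log8 .$$
Let $P_\theta$ be the law (13) with $\mu=t\mathbf 1_\theta$ and $\nu=\mu+(K'/D)\mathbf 1$. These vectors satisfy (14).

The Kullback–Leibler divergence between the laws of the sample under any two members is at most $2nkt^2=(k\log N)/200$. By Fano's inequality, no rule identifies $\theta$ with average probability greater than $1/75+1/3$.

Under $P_{\theta'}$, the coefficient of $X_1$ in the model $[d]\setminus\theta$ is
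$$\frac{ht(t+K'/D)}{1+ht^2},\qquad h=|\theta\cap\theta'| .$$
Its values for $\theta'=\theta$ and $\theta'\ne\theta$ differ by at least $\tau:=kt(t+K'/D)/3$. If all the intervals cover their targets and are shorter than $\tau$, they therefore identify $\theta$. If $\mathcal L(K)<\tau$, this would happen with probability at least $1-2\alpha\ge0.8$ under every $P_\theta$, a contradiction. Hence $\mathcal L(K)\ge\tau$.

Since $t_{k+1}\le t_k$ and $k+1\le2k$, maximality of $k$ leaves three cases.

- If $k+1>D/256$, then $k\asymp d$ and $t\asymp n^{-1/2}$, so $\tau\gtrsim K/\sqrt n$. The constraint $kt\le K'$ gives $d/(K\sqrt n)\lesssim1$.
- If $kt>K'/2$, then $\tau\gtrsim K\sqrt{(\log N)/n}$. Here $N\ge256$ and $N\gtrsim D/k\ge Dt/K'\gtrsim d/(K\sqrt n)$.
- If $kt^2>1/800$, then $\tau\gtrsim1$.

In every case,
$$\mathcal L(K)\gtrsim\min\Big\{1,\ \frac K{\sqrt n}\sqrt{\log\Big(e+\frac d{K\sqrt n}\Big)}\Big\}.\tag{15}$$

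**The second term.** Put $q=\lfloor K'^2\rfloor$ and $q'=D-2q\ge D/2$. Divide the coordinates of $V$ into three groups of sizes $q,q,q'$. Let $\mu=\nu$ equal $1/(4\sqrt q)$ on the first two groups and zero on the third. Then $P_*:=P_{\mu,\nu}$ belongs to $\mathcal P_K$ by (14).

For $\omega\in\{\pm1\}^q$ and $\sigma\in\{\pm1\}^{q'}$, set
$$\xi=\frac{(\omega,-\omega,0)}{\sqrt{2q}},\qquad\zeta=\frac{(0,0,\sigma)}{\sqrt{q'}},\qquad\eta^2=\frac14\min\Big\{1,\frac{\sqrt{qq'}}n\Big\}.$$
Let $P_{\omega,\sigma}$ be given by (13), but with $\operatorname{Cov}(V)=I+\eta(\xi\zeta^\top+\zeta\xi^\top)$. The spectrum of $\Omega$ now lies in $[1/8,27/8]$, so $P_{\omega,\sigma}\in\mathcal P$.

We compare the uniform mixture of these sampling laws with the sampling law under $P_*$, using the second moment method (Ingster and Suslina, 2003). For centered Gaussian laws with covariances $I+B$ and $I+B'$, the likelihood ratios relative to $N(0,I)$ have inner product $\det(I-BB')^{-1/2}$. Here $BB'$ has two possibly nonzero eigenvalues, both equal to $\eta^2xy$, where $x=\xi^\top\xi'$ and $y=\zeta^\top\zeta'$. For independent uniform choices of the parameters, $x$ and $y$ are independent averages of $q$ and $q'$ random signs. Consequently,
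$$1+\chi^2=\mathbb E(1-\eta^2xy)^{-n}\le\mathbb E\,e^{2n\eta^2|xy|}\le\mathbb E\,e^{(qx^2+q'y^2)/4}\le2.\tag{16}$$
The last step compares the even moments of a normalized sum of signs with those of a standard normal. The total variation distance is therefore at most $1/2$.

Let $M_\omega$ omit exactly the $q$ coordinates of $V$ at which $\xi>0$. Let $S_+$ and $S_-$ be the sums of the coordinates with $\xi>0$ and $\xi<0$, each divided by $\sqrt q$. By (13),
$$\beta_{M_\omega,1}=\frac z{16+z},$$
where $z$ is the conditional variance of $S_+$ given the retained coordinates of $V$.

Under $P_*$ we have $z=1$. Under $P_{\omega,\sigma}$, the variables $S_+$ and $S_-$ are independent standard normals whose covariances with $\zeta^\top V$ are $\eta/\sqrt2$ and $-\eta/\sqrt2$. The components of $V$ orthogonal to these three directions are independent of them. Thus
$$z=1-\frac{\eta^2/2}{1-\eta^2/2}.$$
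The coefficient therefore takes a value $\beta'\le1/17-\eta^2/40$ that does not depend on $(\omega,\sigma)$.

For an honest family, the event that $\beta'\in I_{M_\omega,1}$ for some $\omega$ has probability at least $1-\alpha$ under the mixture. It then has probability at least $1/2-\alpha$ under $P_*$. Also under $P_*$, all these intervals contain $1/17$ with probability at least $1-\alpha$. Some interval thus has length at least $\eta^2/40$ with probability at least $1/2-2\alpha>\alpha$. Hence
$$\mathcal L(K)\ge\eta^2/40\gtrsim\min\{1,\ K\sqrt d/n\}.$$
Together with (15), this completes the proof. ∎

## E Proof of Proposition 5.1

(i) Let $f_1,f_2$ be the orthonormal vectors obtained by Gram–Schmidt from the columns $\mathbf X_1,\mathbf Y$. For $i\ge2$, put $z_i=(f_1^\top\mathbf X_i,f_2^\top\mathbf X_i)^\top$. Given $f_1,f_2$, these are independent standard normal vectors, independent of the remaining components of the columns $\mathbf X_i$.

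Take $A=\{i\ge2:z_{i1}z_{i2}>0\}$ and $\hat M=A\cup\{1\}$. In an orthonormal basis extending $f_1,f_2$, let $B$ be the first two rows of $\mathbf X_A$ and $\Xi$ the remaining rows. Put $J=B(\Xi^\top\Xi)^{-1}B^\top$. For $\phi\in\mathbb R^2$,
$$\min_\theta\big\{\|\phi-B\theta\|^2+\|\Xi\theta\|^2\big\}=\phi^\top(I+J)^{-1}\phi .$$
So the residuals of $f_1,f_2$ regressed on $\mathbf X_A$ have Gram matrix $(I+J)^{-1}$, and
$$\hat\beta_{\hat M,1}=\frac{f_1^\top\mathbf Y}{\|\mathbf X_1\|}-\frac{f_2^\top\mathbf Y}{\|\mathbf X_1\|}\cdot\frac{J_{12}}{1+J_{22}} .$$
The first term is $O_p(n^{-1/2})$, and $f_2^\top\mathbf Y/\|\mathbf X_1\|\to1$ in probability.

Given $B$, the matrix $J^{-1}$ is Wishart with $n-|A|$ degrees of freedom and scale $(BB^\top)^{-1}$ (Muirhead, 1982, Theorem 3.2.11). By the law of large numbers,
$$\frac{|A|}d\to\frac12,\qquad\frac{BB^\top}d\to\begin{pmatrix}1/2&1/\pi\\1/\pi&1/2\end{pmatrix}$$
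in probability. Hence $J=(BB^\top+o_p(d))/(n-|A|)$, and $J_{12}/(1+J_{22})=(1+o_p(1))\,d/(\pi n)$.

(ii) Let $D=d-1$ and $\eta^2=\sqrt D/(4n)$. For $\sigma\in\{\pm1\}^D$, put $\zeta=(0,0,\sigma)/\sqrt D\in\mathbb R^p$. Let $P_\sigma$ be the centered Gaussian law with $\Omega=I+\eta(e_0\zeta^\top+\zeta e_0^\top)$. The calculation (16), with $q=x=1$ and $q'=D$, shows that the uniform mixture of the sampling laws is within total variation $1/2$ of the sampling law under $P_0$.

Under $P_\sigma$, the design has independent standard normal entries, and $\mathbb E[\mathbf Y\mid\mathbf X]=\eta\sum_{i\ge2}\zeta_i\mathbf X_i$. Write $\mathbf X_i=z_if_1+\Xi_i$, now with $z_i$ a scalar and $\Xi_i\perp f_1$. Let $A=\{i\ge2:\zeta_iz_i<0\}$ and $M=A\cup\{1\}$, and let $\tilde x$ be the residual of $\mathbf X_1$ regressed on $\mathbf X_A$. Since $\tilde x^\top f_1=\|\tilde x\|^2/\|\mathbf X_1\|$,
$$\beta_{M,1}(\mathbf X)=\frac{\eta\sum_{i\notin M}|z_i|}{\sqrt D\,\|\mathbf X_1\|}+\frac{\eta\,\tilde x^\top\sum_{i\notin M}\zeta_i\Xi_i}{\|\tilde x\|^2}.$$
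The first term is $(1+o_p(1))\,\eta\sqrt{d/(2\pi n)}$. Given $\mathbf X_1$, all the $z_i$ and $\mathbf X_A$, the second term is centered normal with variance at most $\eta^2/\|\tilde x\|^2$. The quantity $\|\tilde x\|^2$ is at least the residual sum of squares of $\mathbf X_1$ on all the other columns, which is $\chi^2_{n-D}$. The second term is therefore $O_p(\eta/\sqrt n)$, and
$$\beta_{M,1}(\mathbf X)=(1+o_p(1))\frac{d^{3/4}}{2\sqrt{2\pi}\,n}.$$

Since $2\sqrt{2\pi}<6$, some interval contains a number at least $d^{3/4}/(6n)$ with probability at least $1-\alpha-o(1)$ under the mixture. Under $P_0$, this event has probability at least $1/2-\alpha-o(1)$. Also under $P_0$, every interval contains zero with probability at least $1-\alpha$. Both events occur with probability at least $1/2-2\alpha-o(1)\ge0.3-o(1)$, which proves the claim. ∎
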